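# Sharp Limits on Improving Full Bandwidth Matrices for Multivariate Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Replacing a diagonal bandwidth matrix by a full one can reduce the mean integrated squared error (MISE) of a normal kernel density estimator by an arbitrarily large factor. We ask how much more can be gained by also giving up the normal form and elliptical contours of the kernel. The competitors are all non-random, square integrable probability kernels with symmetric unimodal projections, including mixtures of differently oriented kernels. In dimension $d\ge2$, no such kernel improves on the best full bandwidth matrix by a factor greater than $d+O\{(d\log d)^{2/3}\}$. This holds for every square integrable density and every sample size $n>27$, up to a factor that tends to one uniformly as $n\to\infty$. Normal mixture examples attain the factor $d$ in the limit. If one matrix must replace a given kernel for all densities at once, the limiting worst-case factor lies between $d^2$ and $(d+8^{-d/4})^2$. Without unimodality there is no bound independent of $n$.

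*Key words:* bandwidth matrix, exact mean integrated squared error, kernel efficiency, lower bound, normal mixture, unimodality

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations with density $f$ on $\mathbb R^d$, where $d\ge2$. With the bandwidth absorbed into the kernel $K$, the kernel estimator of $f$ is

$$\hat f(x;K)=n^{-1}\sum_{i=1}^nK(x-X_i).\tag{1}$$

The usual choice is $K=\phi_H$, the centred normal density with covariance matrix $H$. Wand & Jones (1993) showed that the cost of requiring $H$ to be diagonal can be arbitrarily large. This led Duong & Hazelton (2005) to develop cross-validation selectors for full matrices, and their simulations show gains that grow with the dimension. Later work has refined the selectors (Chacón & Duong, 2011, 2018; Varet *et al.*, 2019).

These selectors aim at the best full matrix, and it is natural to ask how far that target can itself be improved. A bandwidth matrix gives the kernel a single set of axes, while a density may have sharp features in many directions. A kernel shaped like a cross or a star might then offer a second unbounded gain.

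The classical theory of kernel efficiency does not settle this question. It compares asymptotic MISE at a fixed smooth density, where the kernel of Epanechnikov (1969) improves on the normal by a factor of about 1.08 for $d=2$, and by a bounded factor as $d$ grows. The canonical rescaling of Marron & Nolan (1988) rests on the same approximation, which can be poor for densities with fine structure (Marron & Wand, 1992). Among exact results, Watson & Leadbetter (1963) found the optimal signed kernel for a given density, and Cline (1988) characterized the admissible kernels. We know of no earlier bound on the gain over full bandwidth matrices that is uniform in the density and in the shape of the kernel.

In this paper we obtain such bounds for unimodal kernels, with the correct leading constants as $d\to\infty$. Section 2 describes the kernels and the error criteria. In section 3 we show that each unimodal kernel has an equivalent bandwidth matrix, which loses a factor of at most about $d^2$ whatever the density. We then show that the loss falls to $\{1+o(1)\}d$ when the matrix is chosen for the density. The examples in section 4 show that both results are sharp to first order, and that unimodality cannot be dropped. Proofs are in the appendix.

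## 2. Unimodal kernels and optimal bandwidth matrices

Let $\mathcal F$ be the set of square integrable probability densities on $\mathbb R^d$, and $\mathcal H$ the set of symmetric positive-definite $d\times d$ matrices. We write $\|\cdot\|$ for the $L_2$ norm and $|\cdot|$ for the Euclidean norm.

Let $\mathcal U$ consist of those $K\in\mathcal F$ such that, if $Y$ has density $K$, then $\xi^TY$ is symmetric and unimodal about zero for every $\xi\ne0$. This is the symmetric case of linear unimodality (Dharmadhikari & Joag-Dev, 1988). By Brunn's theorem, $\mathcal U$ contains every square integrable mixture of uniform distributions on convex bodies symmetric about the origin. In particular, it contains the usual spherical and product kernels with any bandwidth matrix, and all finite mixtures of these.

For $f,K\in\mathcal F$, put $B(K)=\|K*f-f\|^2$ and $R(K)=\|K\|^2$. The estimator (1) has

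$$\mathrm{MISE}(K)=B(K)+n^{-1}\{R(K)-\|K*f\|^2\}.$$

It is convenient to work with

$$M(K)=B(K)+n^{-1}R(K).$$

This combines the exact squared bias with the leading variance term, and is the quantity estimated by the smoothed cross-validation criterion of Duong & Hazelton (2005). We write $M(K;f)$ when the density needs to be shown. The two criteria agree uniformly, with no smoothness assumption.

**Lemma 1**

*For all $f,K\in\mathcal F$ and all $n$,*

$$\{1-3n^{-d/(d+4)}\}M(K)\le\mathrm{MISE}(K)\le M(K).$$

The factor on the left is positive whenever $n>27$. We study the quantities

$$\rho_d(n)=\sup_{K\in\mathcal U}\,\sup_{f\in\mathcal F}\,\inf_{H\in\mathcal H}\frac{\mathrm{MISE}(\phi_H)}{\mathrm{MISE}(K)},\qquad
\gamma_d(n)=\sup_{K\in\mathcal U}\,\inf_{H\in\mathcal H}\,\sup_{f\in\mathcal F}\frac{\mathrm{MISE}(\phi_H)}{\mathrm{MISE}(K)}.$$

The first is the largest gain over the optimal full matrix available from a unimodal kernel designed with knowledge of $f$. The second is the cost of replacing a unimodal kernel by a normal one without knowledge of $f$.

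## 3. Bounds on the possible gain

### 3.1. An equivalent bandwidth matrix

**Theorem 1**

*Let $c_d=(d+8^{-d/4})^2$. For each $K\in\mathcal U$ there is an $H\in\mathcal H$, depending only on $K$, such that*

$$R(\phi_H)\le c_dR(K)\quad\text{and}\quad B(\phi_H)\le c_dB(K)\ \text{ for all }f\in\mathcal F.$$

*Hence $M(\phi_H)\le c_dM(K)$ for all $f\in\mathcal F$ and all $n$.*

The covariance matrix of $K$ is not a suitable choice of $H$. It need not exist, and a component of $K$ with very small weight can make it arbitrarily large. We use instead a robust scatter matrix of the type introduced by Maronna (1976).

### 3.2. The best full bandwidth matrix

Our main result saves a factor of $d$ by allowing the matrix to depend on the density.

**Theorem 2**

*There is an absolute constant $C$ such that, with $a_d=d+C(d\log d)^{2/3}$, the following holds. For each $K\in\mathcal U$ and $f\in\mathcal F$ there is an $H\in\mathcal H$ with*

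$$R(\phi_H)\le R(K)\quad\text{and}\quad B(\phi_H)\le a_dB(K).$$

*Consequently, for all $f\in\mathcal F$ and all $n$,*

$$\inf_{K\in\mathcal U}\mathrm{MISE}(K)\ \ge\ \frac{1-3n^{-d/(d+4)}}{\min(a_d,c_d)}\,\inf_{H\in\mathcal H}\mathrm{MISE}(\phi_H).\tag{2}$$

Thus no sequence of kernels in $\mathcal U$ has a faster rate of convergence than the best full matrices, however rough or anisotropic $f$ may be. Moreover, any oracle inequality that compares a selector with the best full matrix extends by (2) to a comparison with all of $\mathcal U$.

The matrix in theorem 2 is the sum of two parts. The first, in suitable coordinates, is a multiple of the identity and contributes little bias. The second has rank $O(d/\log d)$. It is built from points in the support of $K$ which all smooth away nearly the same set of frequencies of $f$, and this set accounts for the leading term $d$.

## 4. Examples

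### 4.1. Normal mixtures

Fix $d$, put $\delta=n^{-4/(4d+3)}$, and take $n$ large enough that $d\delta<1$. For $j=1,\ldots,d$, define two diagonal matrices:

- $D_j$ has $j$th diagonal entry $\delta^2$, and its other diagonal entries equal 1;
- $G_j$ has $j$th diagonal entry $\delta$, and its other diagonal entries equal $\delta^{2+1/(4d)}$.

With $\phi=\phi_I$, let

$$K_n=\frac1d\sum_{j=1}^d\phi_{G_j},\qquad f_n=(1-d\delta)\phi+\delta\sum_{j=1}^d\phi_{D_j},\qquad f_{n,j}=(1-\delta)\phi+\delta\phi_{D_j}.$$

Then $K_n\in\mathcal U$, and the target densities are unimodal and uniformly bounded. For $d=2$, the density $f_n$ is a normal density crossed by two thin ridges, and $K_n$ is a cross.

**Theorem 3**

*Fix $d\ge2$.*

(i) *As $n\to\infty$, $\ \inf_HM(\phi_H;f_n)/M(K_n;f_n)\to d$. Both numerator and denominator tend to zero.*

(ii) *$\displaystyle\liminf_{n\to\infty}\,\inf_H\max_jM(\phi_H;f_{n,j})/M(K_n;f_{n,j})\ge d^2$.*

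(iii) *There is a single $f\in\mathcal F$ for which $\inf_HM(\phi_H;f)/M(K_n;f)\to d$ along a subsequence.*

*The same statements hold with MISE in place of $M$.*

To keep its variance small, a normal kernel must erase one of the $d$ thin components of $f_n$. The kernel $K_n$ instead removes a fraction $1/d$ of each. Because bias is squared, this costs $d\cdot d^{-2}=1/d$ times as much.

### 4.2. Comparison of the bounds

Theorems 1–3 and lemma 1 give

$$d\le\liminf_{n\to\infty}\rho_d(n)\le\limsup_{n\to\infty}\rho_d(n)\le\min(a_d,c_d),$$

$$d^2\le\liminf_{n\to\infty}\gamma_d(n)\le\limsup_{n\to\infty}\gamma_d(n)\le c_d.$$

As $d\to\infty$, we have $a_d/d\to1$ and $c_d-d^2\to0$. The constant $C$ produced by our proof is large, so $c_d$ is the useful upper bound in low dimensions. Table 1 gives its values.

Table 1. *Bounds on the limiting worst-case MISE ratios*

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ |
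|---|---|---|---|---|---|
| Lower bound for $\rho_d$ | 2 | 3 | 4 | 5 | 6 |
| Lower bound for $\gamma_d$ | 4 | 9 | 16 | 25 | 36 |
| Upper bound $c_d$ for both (rounded up) | 5.54 | 10.31 | 17.02 | 25.75 | 36.54 |

### 4.3. Multimodal kernels

A multimodal kernel can pool information from repeated features of a density. Symmetry and non-negativity alone therefore give no bound independent of $n$.

**Theorem 4**

*For every $d\ge2$ and every $n$, there are $f\in\mathcal F$ and an even $K\in\mathcal F$ such that*

$$\inf_{H\in\mathcal H}M(\phi_H)\ge\frac{n^{1/(d+2)}}{16(d+3)}\,M(K).$$

## 5. Conclusions

In a fixed dimension, the step from diagonal to full bandwidth matrices is the last enlargement within $\mathcal U$ that can give an unbounded gain in MISE. The largest remaining gain is $\{1+o(1)\}d$ for large samples and large $d$. This is much more than the classical efficiency calculation suggests, and to first order it is already achieved by a mixture of $d$ normal kernels.

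The exact constant in a given dimension remains open. For bivariate data it lies between 2 and 5.54. Our benchmark, like the MISE-optimal bandwidth matrix, is a non-random kernel. The bounds do not cover kernels fitted to the realized sample, signed kernels, or bandwidths that vary with location.

## Appendix: proofs of theorems

Throughout, $\tilde g(\xi)=\int e^{i\xi^Tx}g(x)\,dx$ and $\kappa=(4\pi)^{-d/2}$, so that $R(\phi_H)=\kappa(\det H)^{-1/2}$.

### Proof of lemma 1

Let $K^{*k}$ be the $k$-fold convolution of $K$. Convolution with a density is a contraction in $L_2$, so a telescoping sum gives

$$\|K*f\|\le\|K^{*k}*f\|+(k-1)B(K)^{1/2}\le\|K^{*k}\|+(k-1)B(K)^{1/2}.$$

Put $p=2k/(2k-1)$. The sharp Young inequality (Beckner, 1975) states that

$$\|K^{*k}\|\le(A^d\|K\|_p)^k,\qquad A^2=p^{1/p}(2k)^{-1/(2k)};$$

compare Bobkov & Chistyakov (2015) for this use of it. Hölder's inequality gives $\|K\|_p^k\le\|K\|$, and $A^{4k}=p^{2k-1}/(2k)\le e/(2k)$. Hence $\|K^{*k}\|^2\le\{e/(2k)\}^{d/2}R(K)$. By the Cauchy–Schwarz inequality,

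$$n^{-1}\|K*f\|^2\le\Big[\Big(\frac e{2k}\Big)^{d/2}+\frac{(k-1)^2}n\Big]M(K).$$

For $k=\lceil(e/2)n^{2/(d+4)}\rceil$, the bracket is at most $(1+e^2/4)n^{-d/(d+4)}\le3n^{-d/(d+4)}$. ∎

### Proof of theorem 1

Fix $K\in\mathcal U$ and let $Y$ have density $K$. Define

$$\ell(s)=1-e^{-s/2},\qquad\psi(\xi)=\mathbb E\,\ell\{(\xi^TY)^2\},\qquad\Gamma_t=\{\xi:\psi(\xi)\le t\}.$$

For $f\in\mathcal F$, let $\mu(d\xi)=(2\pi)^{-d}|\tilde f(\xi)|^2d\xi$. This measure is finite and symmetric about the origin. By Plancherel's theorem,

$$B(K)=\int(1-\tilde K)^2d\mu,\qquad B(\phi_H)=\int\ell(\xi^TH\xi)^2\,\mu(d\xi).$$

Put $\beta=\int\psi^2d\mu$.

**Lemma 2**

(a) *The function $\psi$ is continuous and positive away from zero, and $\psi(\xi)\le\psi(s\xi)\le s^2\psi(\xi)$ for $s\ge1$. For $0<t<1$, the set $\Gamma_t$ is a compact neighbourhood of zero.*

(b) *We have $\psi\le1-\tilde K$, and so $0<\beta\le B(K)$.*

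*Proof.* (a) Continuity follows by dominated convergence. The two inequalities hold because $\ell$ is increasing and concave with $\ell(0)=0$. For $\xi\neq0$ we have $\xi^TY\ne0$ almost surely. Thus $\psi(\xi)>0$, and $\psi(s\xi)\uparrow1$ as $s\to\infty$. By Dini's theorem this convergence is uniform on the unit sphere, so $\Gamma_t$ is bounded.

(b) By Khintchine's theorem, the law of $\xi^TY$ is a mixture of uniform distributions on intervals $[-w,w]$. It therefore suffices to show that $\sin w\le\int_0^we^{-s^2/2}ds$ for $w>0$. For $w\le\pi/2$ this follows from $\cos s\le e^{-s^2/2}$ on $[0,\pi/2]$. For larger $w$, the integral is at least $\sin(\pi/2)=1$. ∎

**Lemma 3**

*For each $p\in(0,1)$ there is an $H\in\mathcal H$, depending only on $K$ and $p$, such that*

$$\ell(\xi^TH\xi)\le(d/p)\psi(\xi)\ \text{ for all }\xi,\qquad R(\phi_H)\le8^{-d/2}(1-p)^{-2}R(K).$$

*Proof.* Take $L$ large enough that $\chi=1\{|Y|\le L\}$ has $\mathbb E\chi>p$. Let $\Phi(s)=\int_0^s\ell(u)u^{-1}du$, so that $\Phi'$ is decreasing and $\Phi(s)\sim\log s$ as $s\to\infty$. Consider

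$$F(A)=\mathbb E\{\chi\,\Phi(Y^TAY)\}-(p/d)\log\det A,\qquad A\in\mathcal H.$$

The intersection of a thin slab with the ball of radius $L$ has small volume, and hence small probability. So there are $\theta>0$ and $p'>p$ with $\mathbb P(|Y|\le L,\ |v^TY|\ge\theta)\ge p'$ for all unit vectors $v$. If $\lambda$ and $\lambda'$ are the largest and smallest eigenvalues of $A$, then

$$F(A)\ge p'\Phi(\lambda\theta^2)-p\log\lambda+(p/d)\log(\lambda/\lambda').$$

The sublevel sets of $F$ are therefore compact in $\mathcal H$, and $F$ has a minimizer $A$.

Write $\Sigma=A^{-1}$ and $Q=Y^TAY$. Setting the gradient to zero, and then taking its inner product with $A$, gives

$$\mathbb E\{\chi\,\Phi'(Q)YY^T\}=(p/d)\Sigma,\qquad\mathbb E\{\chi\,\ell(Q)\}=p.\tag{3}$$

If $\xi^T\Sigma\xi\le1$, then $(\xi^TY)^2\le Q$, and so

$$\psi(\xi)=\mathbb E[(\xi^TY)^2\Phi'\{(\xi^TY)^2\}]\ge\mathbb E\{\chi(\xi^TY)^2\Phi'(Q)\}=(p/d)\,\xi^T\Sigma\xi.$$

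Since $\psi$ increases along rays,

$$\psi(\xi)\ge(p/d)\min(1,\xi^T\Sigma\xi)\quad\text{for all }\xi.\tag{4}$$

The second identity in (3) and the Cauchy–Schwarz inequality give

$$\mathbb E\chi-p\le\mathbb Ee^{-Q/2}\le\|K\|\,\pi^{d/4}(\det\Sigma)^{1/4}.\tag{5}$$

Now let $L\to\infty$. Because $\psi<p/d$ near zero, (4) keeps $\Sigma$ bounded, and (5) keeps its determinant away from zero. A subsequential limit $\Sigma\in\mathcal H$ satisfies (4), and satisfies (5) with $1-p$ on the left.

Take $H=2\Sigma$. Then $\ell(\xi^TH\xi)\le\min(1,\xi^T\Sigma\xi)$ and $R(\phi_H)=(8\pi)^{-d/2}(\det\Sigma)^{-1/2}$, which give the two assertions. ∎

Theorem 1 follows from lemmas 2 and 3 with $p=d/(d+8^{-d/4})$, for which $(d/p)^2=8^{-d/2}(1-p)^{-2}=c_d$. ∎

### Proof of theorem 2

We keep the notation above. The next lemma is the source of the leading term $d$. Its proof adapts the repeated removal of spanning forests used by Nagamochi & Ibaraki (1992), with bases of maximal volume in place of forests.

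**Lemma 4**

*Let $w(y)=\mu\{\xi:|\xi^Ty|>d^2\}$. For every $m>0$,*

$$\mathbb P\{w(Y)>m\}\le\ell(d^2)^{-1}(d\beta/m)^{1/2}.$$

*Proof.* Start with a list of non-zero vectors $\xi_1,\ldots,\xi_N$ and perform $k$ rounds. In each round, if the list is not empty, remove from it a basis of its span that generates a parallelotope of maximal volume. By Cramer's rule, every remaining vector is a linear combination of that basis with coefficients in $[-1,1]$. Let $\mathcal I$ be the set of removed indices. It has at most $dk$ members.

Let $Z(y)$ be the number of indices $i\le N$ with $|\xi_i^Ty|>d^2$. If $Z(y)\ge k$, then at least $k$ indices in $\mathcal I$ satisfy $|\xi_i^Ty|>d$. This is clear if every index counted by $Z(y)$ was removed. Otherwise one of them survived all the rounds, and then each of the $k$ bases contains a vector with $|\xi_i^Ty|>d$. It follows that

$$k\,\ell(d^2)\,\mathbb P\{Z(Y)\ge k\}\le\sum_{i\in\mathcal I}\psi(\xi_i)\le\Big\{dk\sum_{i=1}^N\psi(\xi_i)^2\Big\}^{1/2}.$$

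Now draw the $\xi_i$ from $\mu/\mu(\mathbb R^d)$, independently of each other and of $Y$, and take $k=\lceil Nm/\mu(\mathbb R^d)\rceil$. Averaging and using Jensen's inequality gives

$$\mathbb P\{Z(Y)\ge k\}\le\ell(d^2)^{-1}(d\beta/m)^{1/2}.$$

If $w(y)>m$, then $\mathbb P\{Z(y)\ge k\}\to1$ as $N\to\infty$, by the law of large numbers. Fatou's lemma completes the proof. ∎

The exchange argument in the next lemma is a known construction of volumetric spanners; see Bhaskara *et al.* (2023).

**Lemma 5**

*For $0<t<1$ there are $v_1,\ldots,v_{2d}\in\Gamma_t$ such that $W_t=\sum_iv_iv_i^T$ is positive-definite and*

$$\xi^TW_t^{-1}\xi\le\psi(\xi)/t\quad\text{for all }\xi\in\Gamma_t.$$

*The function $T_t(y)=\sum_i\min\{1,(v_i^Ty)^2\}$ satisfies $\mathbb ET_t(Y)\le6dt$.*

*Proof.* Choose the $v_i\in\Gamma_t$, with repetition allowed, to maximize $\det W_t$. The maximum exists and is positive by lemma 2(a). Since $\sum_iv_i^TW_t^{-1}v_i=d$, some $v=v_i$ has $v^TW_t^{-1}v\le1/2$. Replacing it by $\xi\in\Gamma_t$ multiplies the determinant by

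$$(1-v^TW_t^{-1}v)(1+\xi^TW_t^{-1}\xi)+(v^TW_t^{-1}\xi)^2.$$

This is at most 1, so $\xi^TW_t^{-1}\xi\le1$ on $\Gamma_t$. For non-zero $\xi\in\Gamma_t$, apply this bound to $\{t/\psi(\xi)\}^{1/2}\xi$, which lies in $\Gamma_t$ by lemma 2(a). The last assertion follows from $\min(1,s)\le3\ell(s)$. ∎

We now prove the theorem. Lemma 3 with $p=1-8^{-d/4}$ covers any bounded range of $d$, after enlarging $C$. We may therefore assume that $d$ exceeds a large absolute constant. Below, $C_1,C_2,C_3$ are absolute constants. Put

$$\tau=(d\log d)^{-1/3},\qquad\varepsilon=\tau\log d,\qquad a=60\tau/\varepsilon=60/\log d.$$

Then $\tau^{-2}=\varepsilon d=(d\log d)^{2/3}$.

A non-singular linear change of variables preserves $\mathcal U$ and the normal family, and multiplies every $B$ and $R$ by the same constant. Using $y\mapsto W_\tau^{1/2}y$, we may assume that $W_\tau=I$. From now on $v_1,\ldots,v_{2d}$ are the vectors for $t=\tau$, so that

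$$\sum_iv_iv_i^T=I,\qquad|\xi|^2\le\psi(\xi)/\tau\quad(\xi\in\Gamma_\tau).\tag{6}$$

*Step 1: a set of large volume.* Let $S$ be the Borel set of points $y$ such that

$$w(y)\le(1+\varepsilon)d\beta,\qquad T_\tau(y)\le ad,\qquad T_{d^{-2}}(y)<1.$$

By lemma 4, the first condition holds for $Y$ with probability at least $1-\ell(d^2)^{-1}(1+\varepsilon)^{-1/2}\ge\varepsilon/3$. By Markov's inequality, the other two fail with probabilities at most $\varepsilon/10$ and $6/d$. Thus $\mathbb P(Y\in S)\ge1/d$ for large $d$, and the Cauchy–Schwarz inequality gives

$$\operatorname{vol}(S)\ge d^{-2}/R(K).$$

The third condition implies $y^TW_{d^{-2}}y<1$. Hence $S$ is bounded and, by lemma 5,

$$|\xi^Ty|\le d\,\psi(\xi)^{1/2}\qquad(y\in S,\ \xi\in\Gamma_{d^{-2}}).\tag{7}$$

*Step 2: reduction of dimension.* Partition $S$ according to the set $J(y)=\{i:|v_i^Ty|>1\}$. Some class $S_1$, on which $J(y)=J$ say, has volume at least $4^{-d}\operatorname{vol}(S)$. Let $V$ be the span of $\{v_i:i\in J\}$, let $r=\dim V$, and let $P$ be the orthogonal projection onto $V$. Since $T_\tau\le ad$ on $S$,

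$$r\le ad=60d/\log d.\tag{8}$$

For $y\in S_1$, put $z=y-Py$. Then $v_i^Tz=0$ for $i\in J$, so (6) gives

$$|z|^2=z^Ty=\sum_{i\notin J}(v_i^Tz)(v_i^Ty)\le|z|\,T_\tau(y)^{1/2}.$$

Therefore $|z|^2\le ad$. As $ad/\tau\le d^2$ for large $d$, (6) also gives

$$|\xi^T(y-Py)|\le d\,\psi(\xi)^{1/2}\qquad(y\in S_1,\ \xi\in\Gamma_\tau).\tag{9}$$

Let $\Gamma=\Gamma_\tau\setminus\Gamma_{d^{-2}}$, so that $\mu(\Gamma)\le d^4\beta$. For $u\in V$ define

$$D(u)=\{\xi\in\Gamma:|\xi^Tu|>2d^2\}.$$

By (7), (9) and the definition of $S$, every $u\in PS_1$ satisfies

$$\mu\{D(u)\}\le(1+\varepsilon)d\beta,\qquad(\xi^Tu)^2\le4d^2\psi(\xi)\quad(\xi\in\Gamma_{d^{-2}}).\tag{10}$$

*Step 3: making the sets $D(u)$ nearly equal.* We use the following bound of Haussler (1995). For any probability measure and $0<\eta<1$, a class of sets with Vapnik–Chervonenkis dimension at most $q$ can be covered by $e(q+1)(2e/\eta)^q$ balls of radius $\eta$. Here the distance between two sets is the measure of their symmetric difference.

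The sets $\{\xi:\xi^Tu>2d^2\}$, for $u\in V$, depend on $\xi$ only through $P\xi$. Their Vapnik–Chervonenkis dimension is therefore at most $r+1$. Apply the bound to the normalized restriction of $\mu$ to $\Gamma$, with $\eta=d^{-5}/4$. Since $\mu$ and $\Gamma$ are symmetric, we obtain a partition of $V$ into Borel cells such that

$$\mu\{D(u)\,\triangle\,D(u')\}\le4\eta\,\mu(\Gamma)\le\beta/d\tag{11}$$

whenever $u$ and $u'$ lie in the same cell. (If $\mu(\Gamma)=0$, one cell suffices.) By (8), the number of cells is at most $e(r+2)(8ed^5)^{r+1}\le C_1^d$.

Consequently there is a compact set $S_2\subset S_1$ such that $PS_2$ lies in one cell and

$$\operatorname{vol}(S_2)\ge C_2^{-d}/R(K).$$

*Step 4: the matrix and its variance term.* Choose $u_1,\ldots,u_r\in PS_2$ to maximize the $r$-dimensional volume $\Delta$ of the parallelotope they generate. Put $\Delta=1$ if $r=0$. As $S_2$ has positive volume, $\Delta>0$. By Cramer's rule, $PS_2\subset\{\sum_jt_ju_j:|t_j|\le1\}$, a set of $r$-dimensional volume $2^r\Delta$.

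The projection of $S_2$ onto $V^\perp$ lies in the ball $|z|^2\le ad$, whose volume is at most

$$e^{d/2}\int_{V^\perp}e^{-|z|^2/(2a)}dz=e^{d/2}(2\pi a)^{(d-r)/2}.$$

Hence $a^{(d-r)/2}\Delta\ge C_3^{-d}/R(K)$. Define

$$H=\Lambda\Big(aI+d^{-8}\sum_{j=1}^ru_ju_j^T\Big).$$

This matrix is block diagonal with respect to $V\oplus V^\perp$. Using (8),

$$(\det H)^{1/2}\ge\Lambda^{d/2}d^{-4r}a^{(d-r)/2}\Delta\ge\big(\Lambda^{1/2}e^{-240}/C_3\big)^d/R(K).$$

A sufficiently large absolute constant $\Lambda$ therefore gives $R(\phi_H)\le R(K)$.

*Step 5: the bias.* We split the integral $B(\phi_H)=\int\ell(\xi^TH\xi)^2\mu(d\xi)$ into three parts and use $\ell(s)\le\min(1,s)$.

First, the complement of $\Gamma_\tau$ has measure at most $\beta/\tau^2=\varepsilon d\beta$.

Second, by (10) and (11), the set $D=\bigcup_jD(u_j)$ has measure at most $(1+\varepsilon)d\beta+\beta$.

Third, let $\xi\in\Gamma_\tau\setminus D$. If $\xi\in\Gamma$, then $(\xi^Tu_j)^2\le4d^4\le4d^6\psi(\xi)$ for each $j$. If $\xi\in\Gamma_{d^{-2}}$, the bound $(\xi^Tu_j)^2\le4d^6\psi(\xi)$ follows from (10). Together with (6), this gives

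$$\xi^TH\xi\le\Lambda(a/\tau+4/d)\psi(\xi)\le61\Lambda\psi(\xi)/\varepsilon.$$

Adding the three contributions,

$$B(\phi_H)\le\{d+2\varepsilon d+1+(61\Lambda/\varepsilon)^2\}\beta.$$

Since $\varepsilon^{-2}\le\tau^{-2}=\varepsilon d=(d\log d)^{2/3}$ and $\beta\le B(K)$, the first assertion of the theorem is proved. Inequality (2) follows from it, theorem 1 and lemma 1. ∎

### Proof of theorem 3

Put $g_j=\delta\phi_{D_j}$. Then $\|g_j\|^2=\kappa\delta$, and $\int g_ig_j=\delta^2\phi_{D_i+D_j}(0)=O(\delta^2)$ for $i\ne j$. For every $H\in\mathcal H$,

$$\|\phi_H*g_j\|^2=\kappa\delta\,\det(I+D_j^{-1/2}HD_j^{-1/2})^{-1/2}\le\kappa\delta\,(1+H_{jj}/\delta^2)^{-1/2}.\tag{12}$$

We first bound the error of an arbitrary normal kernel. Either $n^{-1}R(\phi_H)\ge\kappa\delta$, or $(\det H)^{1/2}>(n\delta)^{-1}=\delta^{d-1/4}$. In the second case, Hadamard's inequality gives an index $j$ with $H_{jj}>\delta^{2-1/(2d)}$. For any $f$ with $\tilde f\ge\tilde g_j$, Plancherel's theorem and (12) then give

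$$B(\phi_H)\ge\|\phi_H*g_j-g_j\|^2\ge\kappa\delta\,(1-\delta^{1/(8d)})^2.$$

Centred normal densities have positive Fourier transforms, so this applies to both $f_n$ and $f_{n,j}$. Thus, uniformly in $H$,

$$M(\phi_H;f_n)\ge\{1-o(1)\}\kappa\delta,\qquad\max_jM(\phi_H;f_{n,j})\ge\{1-o(1)\}\kappa\delta.\tag{13}$$

Next consider $K_n$. By convexity,

$$n^{-1}R(K_n)\le n^{-1}R(\phi_{G_1})=\kappa\delta^{5/4-(d-1)/(8d)}=o(\delta).$$

For any $g$ with square integrable Laplacian $\nabla^2g$, Plancherel's theorem gives

$$\|\phi_{G_i}*g-g\|\le\tfrac12\delta\|\nabla^2g\|.\tag{14}$$

In particular, $\|\phi_{G_i}*\phi-\phi\|=O(\delta)$. For $i\ne j$ we have $D_j^{-1}G_i\to0$, so by rescaling,

$$\|\phi_{G_i}*g_j-g_j\|/\|g_j\|=\|\phi_{I+D_j^{-1}G_i}-\phi\|/\|\phi\|\to0.$$

For $i=j$, (12) gives $\|\phi_{G_j}*g_j\|=o(\delta^{1/2})$. Therefore, with remainders measured in $L_2$,

$$\phi_{G_i}*f_n-f_n=-g_i+o(\delta^{1/2}),\qquad K_n*f_{n,j}-f_{n,j}=-g_j/d+o(\delta^{1/2}).\tag{15}$$

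Averaging the first relation over $i$ gives $K_n*f_n-f_n=-d^{-1}\sum_ig_i+o(\delta^{1/2})$. Hence

$$M(\phi_{G_1};f_n)\sim\kappa\delta,\qquad M(K_n;f_n)\sim\kappa\delta/d,\qquad M(K_n;f_{n,j})\sim\kappa\delta/d^2.$$

With (13), this proves (i) and (ii).

For (iii), let $n_k=2^{6^k}$, and let $\delta_k$ and $g_j^{(k)}$ correspond to $n=n_k$. Then $\delta_{k+1}=\delta_k^6$. For a sufficiently large $k_0$,

$$f=\Big(1-d\sum_{k\ge k_0}\delta_k\Big)\phi+\sum_{k\ge k_0}\sum_{j=1}^dg_j^{(k)}$$

belongs to $\mathcal F$. Take $n=n_k$. Since $\tilde f\ge\tilde g_j^{(k)}$ for every $j$, the first bound in (13) holds for $f$.

The terms of index greater than $k$ have total norm $O(\delta_{k+1}^{1/2})=o(\delta_k^{1/2})$. The sum of the terms of index less than $k$ has a Laplacian of norm $O(\delta_{k-1}^{-3/2})=O(\delta_k^{-1/4})$. By (14), it contributes $O(\delta_k^{3/4})$ to the norm of the bias. The first relation in (15) therefore holds with $f$ in place of $f_n$, and (iii) follows as before.

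Lemma 1 transfers all three statements to MISE. ∎

### Proof of theorem 4

Let $N=\lceil n/\kappa\rceil$ and $h=n^{-1/(d+2)}$, and let $e_1$ be the first coordinate vector. Take $f$ and $K$ to be uniform on

$$A=\bigcup_{i=1}^N\big(2ie_1+[0,1]^d\big)\quad\text{and}\quad A'=\bigcup_{|i|\le hN}\big(2ie_1+[-h/2,h/2]^d\big),$$

respectively, where $i$ runs over integers. Since $\operatorname{vol}(A')\ge Nh^{d+1}$, we have $n^{-1}R(K)\le h/N$. For $y\in A'$,

$$\|f(\cdot-y)-f\|^2=N^{-2}\operatorname{vol}\{A\,\triangle\,(A+y)\}\le N^{-2}(2hN+dhN).$$

Jensen's inequality then gives $M(K)\le(d+3)h/N$.

Now let $H\in\mathcal H$. If every $H_{jj}\le1$, Hadamard's inequality gives $n^{-1}R(\phi_H)\ge\kappa/n\ge1/N$.

Otherwise some $H_{jj}>1$. The projection $A_j$ of $A$ on the $j$th axis meets $A_j+1$ in a null set. A unit shift changes a normal distribution of variance $H_{jj}$ by less than $1/2$ in total variation. So any normal distribution with that variance gives $A_j$ probability at most $3/4$. It follows that $\int_A(f-\phi_H*f)\ge1/4$, and the Cauchy–Schwarz inequality gives $B(\phi_H)\ge1/(16N)$.

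In both cases $M(\phi_H)\ge1/(16N)$, which proves the theorem. ∎
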